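# DILUTE OR REWIND: THE PRICE OF NOT KNOWING THE DATA MIXTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online data allocation is meant to replace a search over training runs. Its guarantees, however, usually compare single updates and say little about the models those runs would have produced. We study the comparison between whole runs, assuming that task returns are concave in the mixture trained on so far and do not fall with further training on a fixed mixture. The answer is an **averaging law**. One adaptive run ends at the time average of the best-mixture learning curve, while each task ends at the time average of its curve under uniform training, up to vanishing error. No procedure with a bounded multiple of the compute can guarantee more for every number of tasks, even with proxy runs, restarts and checkpoints. For power-law curves with exponent $\alpha$, the optimal overhead over knowing the mixture is $(1-\alpha)^{-1/\alpha}$, which tends to $e$ as $\alpha\to0$. We also determine the cost of escaping the law. With $K$ tasks, finding a $\delta$-optimal mixture takes the compute of $(1+o(1))\ln(1/\delta)\log_2\log_2K$ runs, and the leading constant is optimal.

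## 1 INTRODUCTION

Multi-task post-training must divide a fixed budget among tasks whose interactions are not known in advance. *Allocate Don't Operate* (Anonymous, 2027) states a natural goal: improve the total return as much as possible while leaving no task behind uniform allocation. Its allocator, PDCM, assumes concavity in place of a parametric mixing law and has $O(\sqrt T)$ regret if its dual variables stay bounded.

That guarantee compares each update with other updates from the same checkpoint. It does not compare the trained model with the result of a uniform run, or of the best run in a grid search. The difference matters because training is irreversible. A poor early allocation can only be diluted by later data or removed by rewinding to a checkpoint.

In this paper, we model this dependence on the past and determine what dilution and rewinding can achieve. Our contributions are the following.

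- **The averaging law.** One run attains the time average of the best return among mixtures that leave no task behind, with a matching guarantee for each task. It uses PDCM's feedback and the uniform learning curves, and needs no dual-stability assumption. The law extends to exponential and power-law forgetting (Theorem 1).
- **A barrier for all procedures.** For every learning curve, bounded compute cannot beat this average uniformly in $K$. For deterministic procedures the barrier persists up to $o(\log\log K/\log\log\log K)$ runs of compute (Theorem 3).
- **The exact price of the best mixture.** Rewinding to dyadically spaced checkpoints finds a $\delta$-optimal mixture for $(1+o(1))\ln(1/\delta)\log_2\log_2K$ runs of compute. No randomized procedure does better (Theorems 2 and 4). Sequential runs from scratch need exponentially more (Proposition 2).

## 2 BACKGROUND

There are $K\ge2$ tasks. Let $\Delta$ be the simplex of mixtures and $u$ the uniform mixture. A run plays allocations $p_1,\dots,p_T\in\Delta$, and $J_{t,k}$ is its return on task $k$ after round $t$. A bar denotes the average over tasks.

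The *learning surface* $f_k(t,p)\in[0,1]$ is the return on task $k$ after $t$ rounds on the fixed mixture $p$. It is unknown to the allocator.

**Assumption 1 (Concave, improving surface).** *Each $f_k(t,p)$ is nondecreasing in $t$. There is a known $L\ge1$ such that every $(t,x,k)$ has a* tangent *$\ell\in[0,L]^K$, meaning*

$$\langle\ell,x\rangle=f_k(t,x),\qquad\langle\ell,p\rangle\ge f_k(t,p)\quad\text{for all }p\in\Delta .$$

The second condition is concavity with bounded slopes. For a differentiable surface, $\ell_j=f_k(t,x)+\langle\nabla f_k(t,x),e_j-x\rangle$. Tasks may help or harm each other, and the best mixture may change with $t$.

**Assumption 2 (Memory).** *The returns of a run are $J_{t,k}=f_k(t,x_t)$, where*

$$x_t=\gamma_tp_t+\sum_{s<t}\gamma_{t,s}x_s\tag{1}$$

*is a convex combination with known coefficients and $\gamma_t>0$.*

Unrolling Equation (1) gives $x_T=\sum_tw_{T,t}p_t$. The main case is *counting memory*, $w_{T,t}=1/T$. Here returns depend only on how much of each task has been seen, as they do when a mixing law is evaluated on cumulative counts.

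Assumption 2 also covers $w_{T,t}\propto\eta_t\kappa(T-t)$, for positive step sizes $\eta_t$ and any positive log-convex forgetting curve with $\kappa(0)=1$. Indeed, Kaluza (1928) showed that such a curve satisfies $\kappa(n)=\sum_{j=1}^nd_j\kappa(n-j)$ for $n\ge1$, with all $d_j\ge0$. Normalizing gives Equation (1).

**Feedback.** After round $t$ the allocator sees a tangent $\ell_{t,k}$ at $(t,x_t)$ for each task. For differentiable surfaces this amounts to the returns and the one-step Jacobian used in the analysis of PDCM, whose rows are $\gamma_t\nabla f_k(t,x_t)$. Our lower bounds allow more: the *germ* of $f_k(t,\cdot)$ at $x_t$, that is, its restriction to an arbitrarily small neighborhood.

**Benchmark.** Given nondecreasing targets $0\le b_k(t)\le f_k(t,u)$, the *frontier* is

$$v(t)=\max\{\bar f(t,p):\ f_k(t,p)\ge b_k(t)\text{ for all }k\}.\tag{2}$$

By default $b_k(t)=f_k(t,u)$. Then $v(t)$ is the result of an exhaustive search at budget $t$ over mixtures that leave no task behind. Taking $b=0$ removes the constraint. We write $\operatorname{Avg}_T(v)=\frac1T\sum_{t\le T}v(t)$.

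**Remark.** One-step comparisons do not control this benchmark. Let $K=2$ and $f_1=f_2=p_1$, with counting memory. Train on task 1 for $T/4\ge2$ rounds and on task 2 afterwards. The cumulative one-step lag that PDCM constrains is $\sum_t(\frac12-p_{t,1})/t<0$. Yet both tasks end at $1/4$, and the uniform run ends at $1/2$.

**Procedures.** Under counting memory, a *checkpoint* is a count vector $n\in\mathbb R_+^K$. It has an integer *depth* $|n|=\sum_jn_j\le T$ and a mixture $n/|n|$.

A *procedure* starts with the checkpoint $0$. In each *step* it picks an existing checkpoint $n$ of depth below $T$ and an allocation $p$, creates $n+p$, and receives feedback there. Its *compute* is its largest possible number of steps. It finally outputs a mixture $\hat p$, scored by $\bar f(T,\hat p)$. This covers single runs, short proxy runs, restarts, and populations of runs that copy one another.

## 3 DILUTING AND REWINDING

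Call $y_{t,k}=\langle\ell_{t,k},p_t\rangle$ the *credit* of round $t$ on task $k$. A tangent does two jobs. It bounds from above the return of every fixed-mixture run, including runs that were never trained. The credits it assigns also bound the actual final return from below, through $J_{T,k}\ge\sum_tw_{T,t}y_{t,k}$ (Lemma 1). It therefore suffices to earn credit, which the following routine does.

> **Algorithm 1: Credit Ascent**
>
> **Require:** length $B\ge2$ and targets $\beta\in[0,1]^K$. Set $\rho=L\sqrt{B\ln K}$, $\lambda=1$, $p_1=u$.
>
> For $s=1,\dots,B$:
> 1. Play $p_s$ and receive vectors $\ell_{s,k}\in[0,L]^K$.
> 2. Let $d_s=\max_k[\beta_k-\langle\ell_{s,k},p_s\rangle]_+$, attained at $k_s$.
> 3. Form the score $r_s=\bar\ell_s+\lambda\mathbf 1\{d_s>0\}\ell_{s,k_s}$.
> 4. Set $p_{s+1,j}\propto p_{s,j}e^{\eta r_{s,j}}$, where $\eta=2\sqrt{\ln K/B}\,/((1+\lambda)L)$.
> 5. If the lags $d_s$ since the last reset sum to at least $3\rho$, double $\lambda$ and reset $p_{s+1}=u$.

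Its error will be

$$\varepsilon_B=4L(2+\log_2B)\sqrt{\ln K/B}.$$

### 3.1 One Run

Split the rounds into blocks of length $B$ and start Algorithm 1 afresh in each block. Use $\beta=0$ in the first block. In every later block, let $\beta$ be the value of $b$ at the first round of the preceding block.

**Theorem 1 (Averaging law).** *Under Assumptions 1 and 2, let $\omega_T=w_{T,T}+\sum_{t<T}|w_{T,t+1}-w_{T,t}|$. For every $T$ and every task $k$, this run satisfies*

$$\bar J_T\ge\sum_{t\le T}w_{T,t}\,v(t)-\varepsilon_B-3B\omega_T,\qquad J_{T,k}\ge\sum_{t\le T}w_{T,t}\,b_k(t)-\varepsilon_B-3B\omega_T.$$

Under counting memory $\omega_T=1/T$. Tuning $B$ then gives

$$\bar J_T\ge\operatorname{Avg}_T(v)-O\big((L^2\ln K/T)^{1/3}\ln T\big).$$

The maximizer in Equation (2) may differ at every $t$. The default targets require one uniform run, and Section 4.3 gives the cost of omitting it. The proof is in Appendix A.1.

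**Remark.** Suppose each tangent is known only to within $\xi$ in each coordinate. Add $\xi$ to the estimates and replace $L$ by $L+2\xi$. The same proof then loses a further $2\xi$.

### 3.2 Dyadic Rewinding

To reach $v(T)$ itself, we query tangents at depth $T$. Training each query from scratch would cost $B$ runs. Successive queries are running averages, however, so they share most of their data, and the shared part can be trained first.

Let $B\ge2$ be a power of two, $\theta\in(0,1)$, and $s_0=\theta B/(1-\theta)$. For the plays $p_s$ of Algorithm 1, put

$$z_s=s_0u+p_1+\dots+p_s,\qquad x_s=\frac{z_s}{s_0+s}.$$

For each dyadic interval $I=(j,j']\subseteq(0,B]$ of length at least two, put $a_I=Tz_j/(s_0+j')$. This vector is known when $I$ begins, and $a_I\le Tx_s$ for every $s\in I$.

> **Algorithm 2: Dyadic Rewinding**
>
> Train the uniform run and start Algorithm 1 with $\beta_k=f_k(T,u)$.
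>
> For $s=1,\dots,B$:
> 1. If $s=1$, start from $0$. Otherwise resume from the saved checkpoint $n_I$, where $I$ is the smallest dyadic interval containing $s-1$ and $s$.
> 2. For each dyadic $I'=(s-1,j']$ of length at least two, longest first, train to a checkpoint $n_{I'}\le a_{I'}$ of depth $\lfloor|a_{I'}|\rfloor$ and save it.
> 3. Train to $Tx_s$ and pass its tangents to Algorithm 1.
>
> Output $\hat p=x_B$.

**Theorem 2 (Rewinding reaches the frontier).** *Under Assumption 1 and counting memory, Algorithm 2 has compute at most $T\big(2+\ln(1/\theta)\log_2B\big)+B$, and*

$$\bar f(T,\hat p)\ge v(T)-\theta-\varepsilon_B,\qquad f_k(T,\hat p)\ge f_k(T,u)-\varepsilon_B\quad\text{for all }k.$$

*In particular, fix $L$ and $\delta\in(0,1)$, and let $K\to\infty$ with $T\ge(\ln K)^2$. Then compute*

$$(1+o(1))\,T\ln(1/\delta)\log_2\log_2K$$

*suffices for $\bar f(T,\hat p)\ge v(T)-\delta$, with no task more than $o(1)$ behind the uniform run.*

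The proof, in Appendix A.2, uses nothing about the surface at depths below $T$.

## 4 OPTIMALITY

Memory is counting memory unless stated otherwise. All surfaces constructed below satisfy Assumption 1 with $L=1$.

### 4.1 Main Results

One might hope to beat the average by restarting from the mixture that a first run found. The next theorem rules out this and every other use of a bounded number of runs.

**Theorem 3 (The average is a barrier).** *Let $\Lambda\ge1$ and $H\ge2$ be integers, $D=H^H$, and $T\ge D$. Let $v:[T]\to[0,1]$ be any nondecreasing curve. Consider a procedure with compute $\Lambda T$, which may know $v$. Suppose that either*

- *the procedure is deterministic and $K\ge D^{5D}$, or*
- *the procedure is randomized and $\ln\ln K\ge D^7$.*

*Then there is a surface with frontier $v$ on which*

$$\mathbb E\,\bar f(T,\hat p)\le\operatorname{Avg}_T(v)+16\Lambda/H.$$

*On this surface, training on one fixed task is optimal at every budget.*

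The number of tasks required does not depend on $T$. The errors in Theorems 1 and 3 can therefore be made small together. For deterministic procedures one may take $H=(1-o(1))\ln\ln K/\ln\ln\ln K$.

The proof, in Appendix A.3, builds a surface on which progress made at one depth does not carry back to smaller depths. To get ahead of the average, a procedure must retrain the same depths on every one of $H$ time scales.

**Corollary 1 (Optimal overhead).** *Let $v(t)=[1-c_0(t/T_0)^{-\alpha}]_+$ with $\alpha,c_0\in(0,1)$, so that the best mixture reaches $1-c_0$ in $T_0$ rounds. Let $T=\lceil CT_0\rceil$ and $C_\alpha=(1-\alpha)^{-1/\alpha}$.*

1. *If $C>C_\alpha$, then for any fixed $K,L,c_0$ and all large $T_0$, the run of Theorem 1 reaches $1-c_0$ in $T$ rounds.*
2. *If $1\le C<C_\alpha$, then for each $\Lambda$ there are $c_0$ and $K$ such that, for all large $T_0$, no procedure with compute $\Lambda T$ guarantees $\mathbb E\bar f(T,\hat p)\ge1-c_0$.*

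For example, $C_{0.1}\approx2.87$ and $C_{0.5}=4$.

The barrier holds almost up to the compute of Algorithm 2, and that compute is itself optimal.

**Theorem 4 (Rewinding is optimal).** *Fix $\delta\in(0,1)$ and let $K\to\infty$. Suppose a randomized procedure attains $\bar f(T,\hat p)\ge v(T)-\delta$ with probability at least $1/2$ on every surface. Then its compute is at least*

$$(1-o(1))\,T\ln(1/\delta)\log_2\log_2K.$$

The proof is in Appendix A.4.

### 4.2 Ablations

We now remove counting memory, checkpoints, and the uniform run in turn. The proofs are in Appendix A.5.

**Proposition 1 (Any memory).** *Fix any memory satisfying Assumption 2, a nondecreasing $v:[T]\to[0,1]$, an integer $m\ge2$, and $K\ge m^m$. Every randomized single run has a surface with frontier $v$ on which $\mathbb E\bar J_T\le\sum_tw_{T,t}v(t)+2/m$.*

**Proposition 2 (No checkpoints).** *Let $T\ge D\ge2$ be integers, $K\ge D^{5D}$, and $v:[T]\to[0,1]$ nondecreasing. Suppose a randomized procedure makes $\Lambda$ adaptive runs of length $T$ from scratch, one after another. Then $\mathbb E\bar f(T,\hat p)\le\operatorname{Avg}_T(v)+20\Lambda^2/D$ on some surface with frontier $v$.*

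Beating the average by a constant thus takes $\Omega(\sqrt{\log K/\log\log K})$ such runs.

**Proposition 3 (No uniform run).** *Consider a single run that is not given the curves $f_k(\cdot,u)$. Let $1\le s\le T$ and $\varepsilon=\varepsilon_B+3B/T$.*

1. *It can guarantee $J_{T,k}\ge f_k(s,u)-\varepsilon$ for all $k$, together with $\bar J_T\ge\operatorname{Avg}_T(v)-s/T-\varepsilon$.*
2. *For $K=2$, every such run has a surface on which, with probability at least $1/2$, either $J_{T,2}<f_2(s,u)-1/8$ or $\bar J_T\le\operatorname{Avg}_T(v)-s/(16T)$.*

## 5 RELATED WORK

**Data mixing.** The objective, the concavity assumption and the Jacobian feedback come from Anonymous (2027). Offline methods fit parametric laws to proxy runs (Ye et al., 2025; Shukor et al., 2025; Chen et al., 2026), and online methods fit them during training (Chen et al., 2025; Jiang et al., 2025). Thudi et al. (2025) derive convexity in the mixture for Bayes-optimal models.

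Das et al. (2026) prove convergence of online mixing for strongly convex losses. Faw et al. (2020) reuse partly trained models in a tree search over mixtures, which is the closest precedent for Algorithm 2. Both score a mixture by its converged model, whereas our benchmark is a run with the same finite budget. With our feedback, the best bound we know for that benchmark is mirror ascent with a fresh run per query, at $O(L^2\log K/\delta^2)$ runs (Beck & Teboulle, 2003). Theorem 2 needs $O(\log(1/\delta)\log(L\log K/\delta))$ for small $\delta$.

**Optimization through averages.** Berthet & Perchet (2017) optimize a fixed smooth function of the proportions of past actions. For a fixed function and running averages, Lemma 1 is the anytime online-to-batch argument of Cutkosky (2019); see also Nesterov & Shikhman (2015). We extend it to improving surfaces and general memory. Algorithm 1 is a doubling form of the exponential penalty of Sinha & Vaze (2024), and restarting in blocks follows Besbes et al. (2015). Comparing whole runs is the idea of policy regret (Arora et al., 2012). General bounds for it grow with the effective length of the memory (Kumar et al., 2023), which is of order $T$ under counting memory.

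**Rebuilding and its lower bounds.** Dyadic rebuilding goes back to Bentley & Saxe (1980). A tree of checkpoints is a rectilinear Steiner arborescence, whose online version has externally given terminals (Kantor & Kutten, 2015). Our lower bounds combine resisting oracles (Nemirovski & Yudin, 1983) with accounting over many time scales, as in data-structure lower bounds (Fredman & Saks, 1989; Pătraşcu & Demaine, 2006).

## 6 CONCLUSION

One adaptive run earns the average of the frontier. A bounded amount of extra compute cannot guarantee more for all $K$, and coming within $\delta$ of the frontier costs $(1+o(1))\ln(1/\delta)\log_2\log_2K$ runs.

These results have limits. Assumption 2 and monotonicity in $t$ go beyond the assumptions of PDCM, and we have not tested them on language models. The surfaces in Theorems 3 and 4 are nonsmooth and need very large $K$, and those of Theorem 4 reveal nothing before depth $T$. The compute at which the average can first be beaten is determined up to a $\log\log\log K$ factor for deterministic procedures. For randomized procedures we show that it diverges, with a weaker rate.

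## A THEORY

### A.1 The averaging law

**Lemma 1 (Credit bounds return).** *Every run satisfies $J_{T,k}\ge\sum_tw_{T,t}y_{t,k}$.*

*Proof.* For $s<t$, Assumption 1 gives $\langle\ell_{t,k},x_s\rangle\ge f_k(t,x_s)\ge J_{s,k}$. Taking the inner product of Equation (1) with $\ell_{t,k}$ yields

$$J_{t,k}\ge\gamma_ty_{t,k}+\sum_{s<t}\gamma_{t,s}J_{s,k}.\tag{3}$$

The coefficients are nonnegative, so this unrolls with the same weights as Equation (1). □

**Lemma 2 (Credit Ascent).** *Suppose some $p^\star\in\Delta$ and $\nu\ge0$ satisfy $\langle\ell_{s,k},p^\star\rangle\ge\beta_k$ and $\langle\bar\ell_s,p^\star\rangle\ge\nu$ for all $s$ and $k$. Then Algorithm 1 satisfies*

$$\frac1B\sum_s\bar y_s\ge\nu-\varepsilon_B,\qquad\frac1B\sum_sy_{s,k}\ge\beta_k-\varepsilon_B\quad\text{for all }k.$$

*Proof.* Exponential weights with gains in $[0,M]$ has regret at most $\ln K/\eta+\eta nM^2/8$ over any $n$ rounds (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Call the rounds between resets an epoch. With $M=(1+\lambda)L$, each epoch has regret at most $(1+\lambda)\rho$.

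The hypothesis gives $\langle r_s,p^\star-p_s\rangle\ge\nu-\bar y_s+\lambda d_s$. Let $G=\sum(\nu-\bar y_s)$, summed over an epoch. Then

$$G+\lambda\sum d_s\le(1+\lambda)\rho .$$

An epoch that ends in a reset therefore has $G\le-\lambda\rho$. Since $G\ge-LB$ and $\rho\ge L$, it also has $\lambda\le B$. So there are at most $2+\log_2B$ epochs. Each has $\sum d_s\le3\rho+1\le4\rho$, which proves the second claim.

Let $\lambda$ be the final multiplier. The epochs that ended in a reset contribute at most $-(\lambda-1)\rho$ to $\sum_s(\nu-\bar y_s)$. The remaining rounds contribute at most $(1+\lambda)\rho$. The total is at most $2\rho\le B\varepsilon_B$. □

*Proof of Theorem 1.* Let $I_j$ be the $j$th block. Take $t\in I_j$ and let $p^\star$ attain $v(t)$. For every $s\in I_{j+1}$,

$$\langle\ell_{s,k},p^\star\rangle\ge f_k(s,p^\star)\ge f_k(t,p^\star)\ge b_k(t).$$

The last quantity is at least the target used in $I_{j+1}$. So Lemma 2 applies to that block with $\nu=v(t)$. Moreover, the targets used in $I_{j+2}$ are at least $b_k(t)$. Hence, for $(y,z,d)=(\bar y,v,1)$ and for $(y,z,d)=(y_{\cdot,k},b_k,2)$,

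$$\sum_{t\in I_{j+d}}y_t\ge\sum_{t\in I_j}z(t)-B\varepsilon_B$$

whenever $I_{j+d}$ is complete.

Write $w_t=w_{T,t}$, with $w_t=0$ for $t>T$, and let $\underline w_j=\min_{t\in I_j}w_t$. This vanishes for incomplete blocks. Credits are nonnegative and $B\sum_j\underline w_j\le1$, so

$$\sum_tw_ty_t\ge\sum_j\sum_{t\in I_j}\underline w_{j+d}\,z(t)-\varepsilon_B.$$

For $t\in I_j$ we have $w_t-\underline w_{j+d}\le\sum_{s=t}^{t+3B-1}|w_{s+1}-w_s|$. These bounds sum over $t$ to at most $3B\omega_T$. Since $0\le z\le1$, Lemma 1 finishes the proof. □

### A.2 Dyadic rewinding

*Proof of Theorem 2.* **Feasibility.** From a checkpoint $n$, any $n'\ge n$ of integer depth at most $T$ can be reached in $|n'|-|n|$ steps. The vectors $z_s$ increase with $s$. Hence $a_I\le a_{I'}\le Tx_s$ whenever $s\in I'\subseteq I$.

For $s\ge2$, the intervals in step 2 are nested inside the interval of step 1. The current checkpoint thus always lies below the next vector $a_{I'}$, and a checkpoint of depth $\lfloor|a_{I'}|\rfloor$ exists between the two.

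**Compute.** The uniform run and the first query cost $T$ each. Every dyadic $I=(j,j']$ of length at least two is used in step 1 exactly once. The corresponding query costs

$$T-\lfloor|a_I|\rfloor\le T\,\frac{j'-j}{s_0+j'}+1\le T\ln\frac{s_0+j'}{s_0+j}+1 .$$

Over the intervals of one length, the logarithms sum to $\ln(1/\theta)$. There are $\log_2B$ lengths and $B-1$ intervals, which gives the stated bound.

**Return.** The tangent at $(T,x_s)$ gives

$$(s_0+s)f_k(T,x_s)=\langle\ell_{s,k},z_s\rangle\ge(s_0+s-1)f_k(T,x_{s-1})+y_{s,k}.$$

Summing yields $f_k(T,x_B)\ge\theta f_k(T,u)+(1-\theta)\frac1B\sum_sy_{s,k}$. Now apply Lemma 2 with the maximizer of $v(T)$.

For the last claim, let $B$ be the least power of two above $\ln K\,(\ln\ln K)^4$. Then $\varepsilon_B\to0$, $B=O(T)$, and $\log_2B=(1+o(1))\log_2\log_2K$. Take $\theta=\delta-\varepsilon_B$. □

### A.3 The barrier

Our lower bounds for many tasks use a *hidden string*. Label $q^D$ of the tasks by the strings in $[q]^D$ and draw $\sigma\in[q]^D$ uniformly. Let $S_c$ be the set of tasks whose label agrees with $\sigma$ in the first $c$ letters, and write $p(S)=\sum_{j\in S}p_j$. If an allocation $p$ is determined by the first $c-1$ letters and by randomness independent of $\sigma$, then

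$$\mathbb E\,p(S_c)\le1/q.\tag{4}$$

In these constructions all tasks share one surface $f$, so the frontier is $\max_pf(t,p)$.

**Plans.** Pad the procedure to exactly $\Lambda T$ steps and append a run on $\hat p$ from scratch. There are now $N=(\Lambda+1)T$ steps. Put

$$h=\lceil N/D\rceil\le2N/D,\qquad g=h/D^2.$$

Split the steps, in order of execution, into $D$ *chunks* of $h$ steps; the last chunks may be short or empty. Assign depth $t$ to the *cell* $i(t)=\lceil t/g\rceil$. Let $v_i=v(\min\{\lfloor ig\rfloor,T\})$, with $v(0)=0$. Note that $v_{i(t)}\ge v(t)$.

Each step creates a checkpoint with a path back to $0$. Its *$c$-tail* is the number of steps on this path that were made in chunks $c$ or later. These steps form a final segment of the path.

For $c\le c'$, let $\pi(c,c',i)$ be the largest $c$-tail of a step in chunk $c'$ with depth in cell $i$, rounded up to a multiple of $g$. Set it to zero if there is no such step. We call the array $\pi$ the *plan* of the execution. Since $T/g\le D^3/2$, a plan has at most $D^5$ entries, each with at most $D^3$ possible values.

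**The surface of a plan.** Given $\pi$ and $\sigma$, define the nonempty, relatively open regions

$$R_{c',i}=\{p\in\Delta:\ (i-1)g\,p(S_c)<\pi(c,c',i)+g\ \text{ for all }c\le c'\}.$$

By recursion on $c$, let $\mathcal L_{c,i}$ be the set of $\ell\in[0,1]^K$ such that

- $\ell_j\ge v_i$ for all $j\in S_c$, and
- $\langle\ell,p\rangle\ge\psi_{c',i'}(p)$ for all $c'<c$, $i'\le i$ and $p\in R_{c',i'}$.

Here

$$\psi_{c,i}(p)=\min_{\ell\in\mathcal L_{c,i}}\langle\ell,p\rangle .$$

Each $\mathcal L_{c,i}$ is compact and contains $\mathbf 1$. The function $\psi_{c,i}$ depends only on the first $c$ letters of $\sigma$ and on the plan entries of chunks before $c$. Finally, set

$$f^\pi(t,p)=\min\{v(t),\psi_{D,i(t)}(p)\},\qquad V_{c,i}=\sup_{R_{c,i}}\psi_{c,i}.$$

**Lemma 3 (Consistency).**

1. *$f^\pi$ satisfies Assumption 1 with $L=1$, and equals $v(t)$ on mixtures supported on $S_D$.*
2. *$\psi_{D,i}=\psi_{c,i}$ on $R_{c,i}$.*
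3. *Let $c\le c'$ and $A=\max\{V_{c'',i'}:c''<c,\ i'\le i\}$, with $A=0$ if $c=1$. Let $\mu=\sup_{p\in R_{c',i}}p(S_c)$. Then $V_{c',i}\le(1-\mu)A+\mu v_i$.*

*Proof.* We first show that

$$\mathcal L_{c,i}\subseteq\mathcal L_{c',i'}\qquad\text{whenever }c\le c'\text{ and }i'\le i.\tag{5}$$

For $c'=c$ this is immediate. Hence each $\ell\in\mathcal L_{c,i}$ dominates $\psi_{c,i'}$ everywhere, for all $i'\le i$. These are the only new constraints in $\mathcal L_{c+1,i}$, because $S_{c+1}\subseteq S_c$. Induction gives Equation (5).

By Equation (5), $\psi_{D,i}$ is nondecreasing in $i$. Each $f^\pi(t,\cdot)$ is a minimum of linear functions over a compact subset of $[0,1]^K$, so it has tangents there. On mixtures supported on $S_D$ we have $\psi_{D,i(t)}\ge v_{i(t)}\ge v(t)$. This proves part 1.

Part 2 is trivial for $c=D$. For $c<D$, Equation (5) gives $\psi_{D,i}\le\psi_{c,i}$, and the definition of $\mathcal L_{D,i}$ gives the reverse inequality on $R_{c,i}$.

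For part 3, note that $v_i\mathbf 1\in\mathcal L_{1,i}$. By Equation (5), $A\le v_i$. The vector $A\mathbf 1+(v_i-A)\mathbf 1_{S_c}$ therefore lies in $\mathcal L_{c,i}\subseteq\mathcal L_{c',i}$, which gives the bound. □

**Lemma 4 (Value of a plan).** *If $\pi$ is the plan of a sequence of $N$ steps, then for all $c$ and $i$,*

$$V_{c,i}\le\operatorname{Avg}_T(v)+\frac{7N}{HT}+\frac3D.$$

*Proof.* **Step 1: a time scale with little retraining.** For $a=hH^r$, split the steps into consecutive *blocks* of $a$ steps. Let $\mathcal A(a)$ be the sum, over the blocks, of the number of distinct depths created in the block. Since $0\le\mathcal A\le N$, some $r\in\{0,\dots,H-1\}$ satisfies

$$\mathcal A(a)-\mathcal A(Ha)\le N/H.\tag{6}$$

Fix this $a$. It satisfies $g\le h\le a\le2N/H$. Call the blocks of length $Ha$ *superblocks*.

**Step 2: a chain.** Start from the given pair $(c,i)$. Apply Lemma 3(3) with the first chunk of the current block, move to a pair attaining $A$, and repeat until the first block has been treated. In reverse order, this gives pairs $(c_j,i_j)$ for $j=1,\dots,n$, with $n\le D$. Their blocks strictly increase and their cells do not decrease. With $V_j=V_{c_j,i_j}$ and $V_0=0$,

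$$V_j\le(1-\mu_j)V_{j-1}+\mu_jv_{i_j}.\tag{7}$$

Let $c_j^-$ be the first chunk of the block of $c_j$. Choose a step that determines $\pi(c_j^-,c_j,i_j)$, with depth $t_j$ and $c_j^-$-tail $m_j\le a$. If there is none, put $m_j=0$ and $t_j=i_jg$. Let $Q_j$ be the set of integers in $(t_j-m_j,t_j]$. Every depth in $Q_j$ is created in the block of $c_j$.

We have $t_j\le(i_j-1)g+g$, and the plan entry is at most $m_j+g$. The definition of $R_{c_j,i_j}$ therefore gives $\mu_j\le(m_j+3g)/t_j$. Equivalently,

$$1-\mu_j\ge\prod_{t\in Q_j}\Big(1-\frac1t\Big)-\frac{3g}{t_j}.\tag{8}$$

**Step 3: the sets $Q_j$ overlap little.** Let $W=\sum_j|Q_j|-|\bigcup_jQ_j|$, and group the indices $j$ by superblock.

The overlap of a family of sets equals $\sum_t(\text{multiplicity of }t-1)_+$, so it can only grow when sets are enlarged or added. By Equation (6), the overlaps within groups therefore total at most $N/H$.

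Now let $i$ be the first cell of a group. The sets of this group lie above $(i-1)g-a$, and those of earlier groups lie at or below $ig$. So the group shares at most $a+\lceil g\rceil\le2a$ depths with all earlier groups together. There are at most $N/(Ha)$ groups after the first. Hence $W\le3N/H$.

**Step 4: summation.** Unroll Equation (7). Since $v_{i_j}$ is nondecreasing in $j$,

$$V_n\le\int_0^{v(T)}\Big(1-\prod_{j:\,v_{i_j}>z}(1-\mu_j)\Big)\,dz .$$

Fix $z<v(T)$. Let $\tau=\tau(z)$ be the first round with $v(\tau)>z$, and put $\tau'=\tau-2a$. We claim that the product is at least $(\tau'-W)/T-3/D$.

This is trivial if $\tau'\le0$. Otherwise, each $j$ in the product has $t_j>\tau-g>a$. Thus $3g/t_j\le3/D^2$ and $Q_j\subseteq(\tau',T]$. There are at most $D$ factors, all in $[0,1]$. By Equation (8), their product is at least

$$\prod_{t=\tau'+1}^{T}\Big(1-\frac1t\Big)\cdot\Big(1-\frac1{\tau'}\Big)^{W}-\frac3D\ \ge\ \frac{\tau'-W}{T}-\frac3D,$$

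where the last step is Bernoulli's inequality. This proves the claim.

Finally, $\int_0^{v(T)}(T-\tau(z)+1)\,dz=\sum_tv(t)$. Therefore

$$V_n\le\operatorname{Avg}_T(v)+\frac{2a+W}{T}+\frac3D,\tag{9}$$

and $2a+W\le7N/H$. □

*Proof of Theorem 3.* Let $Z_c$ be the total mass allocated to $S_c$ in the chunks before $c$. Consider a step in chunk $c'$ with depth $t$ and mixture $x$. For $c\le c'$, the mass $t\,x(S_c)$ is at most its $c$-tail plus $Z_c$. Hence, if $\pi$ is the plan of the execution,

$$Z_c<g\ \text{ for all }c\le c'\quad\Longrightarrow\quad x\in R_{c',i(t)}.\tag{10}$$

We extend the procedure arbitrarily to feedback that fits no surface.

**Deterministic procedures.** Take $q=D^5$. Run a *simulated* execution in which a step of chunk $c$ and depth $t$ is answered with the germ of $\min\{v(t),\psi_{c,i(t)}\}$. This is well defined, because the answer uses only the plan entries of earlier chunks.

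The steps before chunk $c$ depend only on the first $c-1$ letters. By Equation (4) and Markov's inequality,

$$\Pr[Z_c\ge g\text{ for some }c]\le\frac{DN}{qg}\le\frac{D^4}q.\tag{11}$$

This is less than one. Fix $\sigma$ with all $Z_c<g$, and let $\pi$ be the resulting plan. By Equation (10), Lemma 3(2) and openness of the regions, every answer was a germ of $f^\pi$. The simulated execution is therefore the true execution on $f^\pi$. Its last step has mixture $\hat p$ and depth $T$, so $f^\pi(T,\hat p)$ is at most some $V_{c,i}$.

**Randomized procedures.** The surface can no longer depend on the realized plan, so we guard against all plans at once. Let $P\le D^{3D^5}$ be the number of possible arrays, and take $q=PD^5$. Label tasks by tuples of strings, with one string for each array. This needs $q^{DP}\le\exp\exp(D^7)$ tasks.

Draw independent strings $\sigma^\pi$, build $f^\pi$ from the $\pi$th string of each label, and put

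$$f=\min_\pi f^\pi .$$

This surface satisfies Assumption 1. It is at most $v(t)$, with equality on the task labelled $(\sigma^\pi)_\pi$.

For each $\pi$, define the *$\pi$-simulation* by replacing only $f^\pi$ with $\min\{v(t),\psi^\pi_{c,i(t)}\}$ in the answers to chunk $c$. The other strings are independent of $\sigma^\pi$, so Equation (11) holds for this simulation and the sets $S^\pi_c$. By a union bound, with probability at least $1-1/D$, every simulation has all of its $Z_c<g$.

On that event, let $\pi$ be the plan of the true execution. We show by induction that the true execution equals the $\pi$-simulation. Suppose they agree up to the choice of some step in chunk $c'$. Then they have the same $Z_c$ for all $c\le c'$. Equation (10), applied to the true execution, places the step in the corresponding region of $\pi$. By Lemma 3(2), the two answers agree.

Thus $f(T,\hat p)\le f^\pi(T,\hat p)$ is again at most some $V_{c,i}$. Averaging fixes a choice of the strings.

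In both cases, Lemma 4 bounds the expected excess over $\operatorname{Avg}_T(v)$ by

$$\frac{7(\Lambda+1)}H+\frac4D\le\frac{16\Lambda}H.\qquad\square$$

*Proof of Corollary 1.* For $C\ge1$, as $T_0\to\infty$,

$$\operatorname{Avg}_T(v)\to\frac1C\int_0^C[1-c_0s^{-\alpha}]_+\,ds=1-\frac{c_0C^{-\alpha}}{1-\alpha}+\frac{\alpha\,c_0^{1/\alpha}}{(1-\alpha)C}.$$

If $C>C_\alpha$, the limit exceeds $1-c_0$, and Theorem 1 applies. If $C<C_\alpha$, the limit is below $1-c_0$ for small $c_0$, because $c_0^{1/\alpha}=o(c_0)$. Apply Theorem 3 with $H$ large. □

### A.4 The exact price of the frontier

*Proof of Theorem 4.* Let $D$ be the largest integer with $D^{4D}\le K$, so that $\log_2D=(1-o(1))\log_2\log_2K$. Use a hidden string with $q=D^4$. Put $\epsilon=\ln(1/\delta)/D$, which is below one for large $K$. Define

$$G_d(p)=\max_{1\le j\le d}e^{-\epsilon(j-1)}\big(1-p(S_j)\big).$$

Let $f(T,\cdot)=1-G_D$, and $f(t,\cdot)=0$ for $t<T$. Assumption 1 holds with $L=1$, and $v(T)=1$.

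Append a run on $\hat p$, and let $N$ bound the resulting number of steps. We may assume $N\le DT$, since otherwise the claim holds.

**Milestones.** Let $X_d$ be the first checkpoint of depth $T$ whose mixture has $G_d\le e^{-\epsilon d}$. If the procedure succeeds, then $G_D(\hat p)\le\delta=e^{-\epsilon D}$, so all of $X_1,\dots,X_D$ exist.

Every checkpoint of depth $T$ before $X_d$ has $G_d>e^{-\epsilon d}$, so $G_D=G_d$ in a neighborhood of its mixture. Hence the steps up to and including $X_d$, or all steps if $X_d$ does not exist, depend only on the first $d$ letters and the procedure's randomness.

For $d<D$, let $Z_d$ be the mass that these steps allocate to $S_{d+1}$. By Equation (4),

$$\Pr[Z_d\ge\epsilon T/2\text{ for some }d<D]\le\frac{2DN}{q\epsilon T}\le\frac2{D\ln(1/\delta)}\to0 .$$

For large $K$ we can therefore fix a successful execution with all $Z_d<\epsilon T/2$.

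**Milestones branch early.** Let $j<d$, and consider a common ancestor of $X_j$ and $X_d$ with depth $t$. As an ancestor of $X_j$, it has mass greater than $t-\epsilon T/2$ outside $S_{j+1}$. By the definition of $X_d$, that mass is at most $Te^{-\epsilon(d-j)}$. Thus

$$T-t>T\big(1-e^{-\epsilon(d-j)}-\epsilon/2\big)\ge0.\tag{12}$$

In particular, the milestones are distinct.

**Counting steps.** The paths to the milestones form a tree with $D$ leaves. Split multiway branchings into binary ones at the same depth. There are then $D-1$ branch points $z$, and the tree contains $T+\sum_z(T-\operatorname{depth}z)$ steps.

Let $n_z$ be the number of leaves below $z$. Put $M=D/\log_2D$ and $m_z=\min\{n_z,M\}$. Two leaves below $z$ have indices at least $n_z-1$ apart. Equation (12) and the bound $1-e^{-x}\ge x(1-x)$ give

$$T-\operatorname{depth}z\ge\epsilon T\big((1-\epsilon M)m_z-2\big).$$

Let $k_1,\dots,k_r$ be the sizes of the maximal subtrees with at most $M$ leaves. In a binary tree with $k$ leaves, $\sum_zn_z$ is the external path length, which is at least $k\log_2k$ by Kraft's inequality. The remaining $r-1$ branch points have $m_z=M$. Since $k\log_2(M/k)\le M$,

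$$\sum_zm_z\ge\sum_{i=1}^r(k_i\log_2k_i+M)-M\ge D\log_2M-M.$$

Now $\epsilon D=\ln(1/\delta)$, $\epsilon M\to0$, and $\log_2M=(1-o(1))\log_2D$. Hence $N\ge(1-o(1))\,T\ln(1/\delta)\log_2D$. Removing the appended run changes this by only $T$. □

### A.5 Proofs of the ablations

*Proof of Proposition 1.* Use a hidden string with $q=D=m$, and let

$$f(t,p)=\int_0^{v(t)}p(S_{\lceil mz\rceil})\,dz.$$

This surface is linear in $p$ and has frontier $v$. Its uniform curve does not depend on $\sigma$.

The allocation $p_t$ depends on $\sigma$ only through its first $\lceil m\,v(t-1)\rceil$ letters. By Equation (4), $\mathbb E\,p_t(S_{\lceil mz\rceil})\le1/m$ for $z\ge v(t-1)+1/m$. Hence $\mathbb Ef(T,p_t)\le v(t)+2/m$. By linearity, $\bar J_T=\sum_tw_{T,t}f(T,p_t)$. Averaging fixes $\sigma$. □

*Proof of Proposition 2.* Use the construction of Appendix A.3 with this $D$ and $q=D^5$. The plan $\pi$ is now fixed in advance. By Equation (11), the true and simulated executions on $f^\pi$ agree, with all $Z_c<g$, with probability at least $1-1/D$.

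In the proof of Lemma 4, take $a=h$ and group the nonempty sets $Q_j$ by run. Sets in the same group are disjoint, because one run creates each depth once. Each of the at most $\Lambda$ later groups adds at most $2h$ to $W$. By Equation (9), the expected excess is at most

$$\frac{2h(\Lambda+1)}T+\frac4D\le\frac{4(\Lambda+1)^2+4}{D}\le\frac{20\Lambda^2}D.\qquad\square$$

*Proof of Proposition 3.* For part 1, play $u$ for $s$ rounds and record $f_k(s,u)$. Then start the allocator of Section 3.1 with these constant targets. For $t>s$, their frontier is at least $v(t)$. Equation (3) gives

$$TJ_{T,k}\ge sf_k(s,u)+\sum_{t>s}y_{t,k}.$$

The proof of Theorem 1 shows that $\sum_{t>s}y_{t,k}\ge(T-s)f_k(s,u)-T\varepsilon$ and $\sum_{t>s}\bar y_t\ge\sum_{t>s}v(t)-T\varepsilon$. Both claims follow.

For part 2, write $z$ for the share of task 1. The first surface is, at all times,

$$f_1=z,\qquad f_2=\min\{1-z/2,\ 1/4+z/2\}.$$

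It has $\bar f\le1/2+z/4$, and $z=1$ leaves no task behind, so $v\equiv3/4$. The second surface is the same, except that $f_2=1-z/2$ from round $s$ onward.

The two surfaces agree for $t<s$ and wherever $z>3/4$. So the event $E$ that $x_{t,1}>3/4$ for all $s\le t\le T$ has the same probability under both.

On $E$, the second surface gives $J_{T,2}<5/8=f_2(s,u)-1/8$. Off $E$, task 2 has received mass at least $s/4$, so the first surface gives $\bar J_T\le3/4-s/(16T)$. One of these two events has probability at least $1/2$. □
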